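# On the Limiting Anonymity of Structure-Attribute Graph Data with Erdős–Rényi Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ji et al. gave sufficient conditions under which one attribute-based attack reduces the entropy anonymity of Structure-Attribute Graph (SAG) data. We determine this anonymity against the optimal adversary, who uses attributes and structure together. Users have i.i.d. pairs of attribute profiles from an arbitrary law, and links independently follow the correlated Erdős–Rényi model. When a common link carries $\alpha\ln n$ nats and the mean number of common links per user tends to a constant, we prove two results. (i) For all but countably many $\alpha$, the anonymity converges to the mean of a specified solution of a distributional equation. (ii) For almost every $\alpha$, if the limiting attribute information has no atom at the identification threshold, we determine a typical user's effective number of candidates up to a bounded factor. For dense graphs we obtain a scalar formula, again outside a countable set of parameters.

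**Index Terms**—Anonymity; de-anonymization; attributed graph alignment; posterior entropy

## 1 Introduction

A published social graph usually shows both who is linked to whom and which attributes each user has. An adversary with a correlated auxiliary graph can exploit both. Even a user who is not identified may be left among very few candidates.

Ji et al. [1] measure this loss by the anonymity $\mathbb A(G')$, the average entropy of a user's identity divided by $\log n$. Their main result (Theorems 1 and 2 of [1]) is a sufficient condition for a particular attack to reach $\log t/\log n$ by keeping $t$ candidates per user. It has no converse and ignores the links, whose joint analysis with attributes is left open. The later results reviewed in Section 2 say when, and how many, users can be matched correctly. They do not give the entropy of the remaining users. We therefore ask: *what is the anonymity of SAG data against the best possible attack?*

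We answer this for i.i.d. users and correlated Erdős–Rényi links. Let $\xi$ be a user's limiting attribute information, in units of $\ln n$. Our contributions are the following.

1) Suppose that a user has asymptotically $\lambda$ links common to both graphs on average, each carrying $\alpha\ln n$ nats. For all but countably many $\alpha$, we prove $\mathbb A(G')\to\mathbb EZ$, where
$$Z\overset{d}{=}\Big(1-\xi-\sum_{k=1}^{\mathrm{Poisson}(\lambda)}(\alpha-Z_k)_+\Big)_+ .$$
The $Z_k$ are independent copies of $Z$, and an explicit variational principle selects the solution (Theorem 2).

2) For almost every $\alpha$, if $\Pr(\xi=1)=0$, we find the true value of $t$ for a typical user up to a factor bounded in probability (Theorem 3).

3) For dense graphs we give a scalar formula, valid for all but countably many link strengths (Theorem 4). For attributes alone we give a formula accurate to $1+\ln2$ nats for all parameters (Theorem 1).

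**Roadmap.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 bounds the anonymity of one user. Section 5 derives the main theorems, and Section 6 concludes.

## 2 Related Work

### 2.1 Attribute-based Analysis

Without links, the problem is database alignment. In [2], Cullina et al. found the threshold for matching all users when the coordinates are i.i.d. with a fixed law. Mutual information thresholds for matching almost all users appear in [3], [4]. Our preliminary Theorem 1 uses arguments of the same kind.

### 2.2 Structure-based Analysis

For the link model of [5], sharp recovery thresholds were obtained by Wu et al. [6] and by Ding and Du [7]. The closest work is that of Du [8]. Without attributes, he determined the optimal fraction of correctly matched users for all but countably many $\alpha$, through the maximizer of $\alpha e(U)-|U|$ in the graph of common links. In [9], Vassaux extended this approach to inhomogeneous graphs. The limit of the maximum is due to Anantharam and Salez [10], whose distributional equation is, after a change of variables, the case $\xi=0$ of ours.

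### 2.3 Analysis of SAG Data

In [11], Zhang et al. studied exact alignment with binary attributes. Recovery thresholds with Gaussian links and attributes are given in [12], [13].

### 2.4 Remark

The recovered fraction corresponds to the atom of $Z$ at zero. We determine the whole law of $Z$, with attributes.

Several tools are borrowed. The partition function estimate in Lemma 3 follows a heuristic of [8, Section 1.2], and orbit decompositions are standard [2], [6]. The function $D_\theta$ below has the form of Hrushovski's dimension function [14]. Counting common trees is a known matching technique [15]. The level-set rounding in Lemmas 3 and 6 is the Lovász extension, and its use on infinite trees follows [10].

## 3 Data Model, Preliminaries, and Definitions

### 3.1 Data Model

Each user $v\in[n]$ has a pair of attribute profiles $(X_v,Y_v)$ with law $P_A$ on a finite set. Each pair $e$ of users has link indicators $(X_e,Y_e)\in\{0,1\}^2$ with law $P_E$. All these pairs are independent. The laws may depend on $n$ and are known to the adversary. The attributes within a profile may be arbitrarily dependent.

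For either law, let $Q$ be the product of its marginals and $\ell=P/Q$. Put
$$\iota_v=\ln\ell_A(X_v,Y_v),\qquad \iota_e=\ln\ell_E(X_e,Y_e),$$
so that $\mathbb Ee^{-\iota}\le1$. Define
$$\xi(x,y)=\min\{2,(\log_n\ell_A(x,y))_+\},\qquad \xi_v=\xi(X_v,Y_v).$$
After Section 4.1 we assume that the law of $\xi_v$ converges to some $\mu$, and that one of two regimes holds.

- *Sparse regime.* Both marginal link probabilities are at most $1/2$, $\lambda_n=nP_E(1,1)\to\lambda\in(0,\infty)$, and $\alpha_n=\log_n\ell_E(1,1)\to\alpha\in(0,1]$. Put $\Delta_n=1/\ln n$.
- *Dense regime.* We have $\Lambda=1+\ln\max\ell_E=o(\ln n)$, and $I=\mathbb E\iota_e$ satisfies $nI/\ln n\to\beta\in(0,\infty)$. Put $\Delta_n=\sqrt{\Lambda/\ln n}$.

For two subsamples of a parent graph of density $p$, these regimes correspond to $p=n^{-\alpha+o(1)}$ and $p=n^{-o(1)}$.

In probability statements, $v$ is a uniformly random user. "W.h.p." means with probability tending to one, and $a\le b+O_P(\Delta)$ means that $(a-b)_+/\Delta$ is bounded in probability.

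Let $\mathcal H$ be the graph of pairs with $X_e=Y_e=1$, and $B_r(v)$ its ball of radius $r$. In the sparse regime $\mathcal H\sim G(n,\lambda_n/n)$. For fixed $r$, the ball is w.h.p. a tree and has bounded mean size. For every random set $A$ and every $M\ge1$,
$$\Pr(B_r(v)\cap A\ne\emptyset)\le M\,\mathbb E|A|/n+O(1/M).\tag{1}$$
Indeed, if $u\in B_r(v)$ and $|B_{2r}(v)|\le M$, then $|B_r(u)|\le M$.

### 3.2 De-anonymization

The anonymized graph $G'$ consists of the $X$'s. The auxiliary graph $G''$ consists of the $Y$'s, with users renamed by a uniform permutation $\pi$. Let $p_v(j)=\Pr(\pi(v)=j\mid G',G'')$.

In the analysis we relabel so that $\pi$ is the identity. The posterior probability of a permutation $\tau$ is then $L(\tau)/\mathcal Z$, where
$$L(\tau)=\prod_v\ell_A(X_v,Y_{\tau v})\prod_e\ell_E(X_e,Y_{\tau e}),\qquad \mathcal Z=\sum_\tau L(\tau).$$
Let $\mathcal Z_S$ be the sum restricted to permutations fixing every user in $S$.

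Let $\sigma$ be a sample from the posterior, and $\mathrm{Fix}=\{v:\sigma(v)=\pi(v)\}$. Given the data, $\sigma$ and $\pi$ are i.i.d., so they can be exchanged in any expectation (the Nishimori identity).

### 3.3 Anonymity of $G'$

The posterior $p_v$ minimizes expected logarithmic loss among all mapping distributions, so we evaluate the measure of [1] at $p_v$. Put $t_v=1/p_v(\pi(v))$ and $s(v)=\log_nt_v$. Then
$$\mathbb A(G')=\frac{\sum_vH(p_v)}{n\ln n}=\mathbb E\Big[\frac1n\sum_vs(v)\,\Big|\,G',G''\Big].\tag{2}$$

We call $t_v$ the *effective number of candidates*. The list $\{j:p_v(j)\ge1/t\}$ has at most $t$ members and contains $\pi(v)$ whenever $t_v\le t$. Conversely, any list of $t$ candidates computed from the data satisfies
$$\Pr(\pi(v)\text{ is listed and }t_v>Kt)\le1/K.\tag{3}$$
Taking $t=n$ shows that $s(v)$ is uniformly integrable.

If $g\ge0$ is computed from the data and $\sigma$, then $\mathbb E[g(\pi(v))t_v]\le\mathbb E\sum_jg(j)$. Hence
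$$\mathbb E\sum_jg(j)=O(1)\quad\Longrightarrow\quad s(v)\le-\log_ng(\pi(v))+O_P(1/\ln n).\tag{4}$$

## 4 Anonymity Analysis: From the User Perspective

### 4.1 Preliminary Analysis

Write $\iota(U)=\sum_{v\in U}\iota_v+\sum_{e\subseteq U}\iota_e$.

**Lemma 1.** *For each fixed $U$, we have $\mathcal Z_U\ge n^{n-|U|}e^{\iota(U)-n}R_U$, where $\mathbb E[1/R_U]\le1$.*

*Proof:* For $\tau$ fixing $U$ pointwise, let $L'(\tau)$ be $L(\tau)$ without the factors of users and pairs inside $U$. Let $R_U$ be the average of these $L'(\tau)$. Then $\mathcal Z_U=(n-|U|)!\,e^{\iota(U)}R_U$, and $(n-|U|)!\ge n!/n^{|U|}\ge e^{-n}n^{n-|U|}$.

Renaming the users outside $U$ in the $Y$'s preserves $Q$ and $R_U$. Therefore $\mathbb E[1/R_U]=\mathbb E_Q[L'(\tau)/R_U;\,R_U>0]$ for each such $\tau$. Averaging over $\tau$ gives the claim. □

**Theorem 1.** *If only attributes are observed, then for every $n\ge2$ and every $P_A$,*
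$$\mathbb E(\ln n-\iota_v)_+-1-\ln2\ \le\ \mathbb E\mathbb A(G')\ln n\ \le\ \mathbb E\ln(1+ne^{-\iota_v})\ \le\ \mathbb E(\ln n-\iota_v)_++\ln2 .$$

*Proof:* For the upper bound, use the mapping distribution proportional to $\ell_A(X_v,Y_j)$. Given $(X_v,Y_v)$, each wrong candidate has mean weight one, so Jensen's inequality bounds the logarithmic loss as stated.

For the lower bound, subadditivity of entropy gives $\sum_v\mathbb EH(p_v)\ge\mathbb E\ln(\mathcal Z/L(\mathrm{id}))$. Apply Lemma 1 to $U=\{v:\iota_v\ge\ln n\}$, and use $\mathbb E\max_U\ln(1/R_U)\le\ln\sum_U\mathbb E[1/R_U]\le n\ln2$. □

To compare with [1], take $N$ i.i.d. binary attributes, each disagreeing with probability $\zeta$ for a true pair and $\delta$ for a false pair. Put $\varpi=(\delta-\zeta)^2/(8(\delta+\zeta))$. Cauchy–Schwarz gives
$$\mathbb Ee^{-\iota_v/2}\le\big(\sqrt{\zeta\delta}+\sqrt{(1-\zeta)(1-\delta)}\big)^N\le e^{-2N\varpi}.$$
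Hence $\mathbb E\mathbb A(G')\ln n\le2\ln(1+\sqrt n\,e^{-2N\varpi})$. The condition in [1] for anonymity $\log_nt$ implies $N\varpi\ge\ln((n-1)/t)$. Under that condition, the optimal anonymity therefore tends to zero whenever $t\le n^{3/4}$.

### 4.2 The Core

Let $w_e=\alpha_n\mathbf 1\{e\in\mathcal H\}$ in the sparse regime and $w_e=w=I/\ln n$ in the dense regime. For $\theta\in(0,2]$, define
$$F_\theta(U)=\sum_{v\in U}(\xi_v-\theta)+\sum_{e\subseteq U}w_e,\qquad F^*_\theta=\max_UF_\theta(U).$$
This function is supermodular: $F_\theta(A\cup B)+F_\theta(A\cap B)\ge F_\theta(A)+F_\theta(B)$. Its largest maximizer $U_\theta$ is the *core*. Put
$$c_\theta(W|U)=F_\theta(U)-F_\theta(U\cup W),\qquad D_\theta(S)=F_\theta^*-\max_{U\supseteq S}F_\theta(U),\qquad d_\theta(v)=D_\theta(\{v\}).$$

Fix $0<\theta'<\theta\le2$, and let $\gamma=\theta-\theta'$ and $r=\lceil2/\gamma\rceil$.

- In the sparse regime, let $d_{\theta',\theta}(v)$ be the minimum of $c_\theta(C|U_{\theta'})$ over connected sets $C\ni v$ disjoint from $U_{\theta'}$. For $v\in U_{\theta'}$, take $C=\emptyset$. Call $S$ *scattered* if its members are at pairwise distance greater than $2r$ in $\mathcal H$.
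- In the dense regime, let $d_{\theta',\theta}(v)=(\theta'-\xi_v-w|U_{\theta'}|)_+$. Call $S$ *scattered* if $w|S|\le\gamma^2$.

**Lemma 2.**

*(a) $D_\theta(S)\le\sum_{v\in S}d_\theta(v)\le\theta|S|$.*

*(b) $F_{\theta'}(A\cup U_\theta)-F_{\theta'}(A)\ge\gamma|U_\theta\setminus A|$ for every $A$. In particular, $U_\theta\subseteq U_{\theta'}$.*

*(c) If $S$ is scattered, then $D_\theta(S)\ge\sum_{v\in S}d_{\theta',\theta}(v)$.*

*(d) In the sparse regime, a minimizing $C$ has $|C|\le r$, and*
$$d_{\theta'}(v)\le c_{\theta'}(C|U_{\theta'})=d_{\theta',\theta}(v)-\gamma|C|\le d_\theta(v)-\gamma|C|.$$

*Proof:* (a) Supermodularity gives $F_\theta(A\cup B)\ge F_\theta(A)+F_\theta(B)-F_\theta^*$. Adding one user lowers $F_\theta$ by at most $\theta$.

(b) The left side is at least
$$F_{\theta'}(U_\theta)-F_{\theta'}(A\cap U_\theta)=F_\theta^*-F_\theta(A\cap U_\theta)+\gamma|U_\theta\setminus A|.$$

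(c) Write $U=U_{\theta'}$. By its optimality, every $C$ disjoint from $U$ has $c_\theta(C|U)\ge\gamma|C|$. Let $A\supseteq S$ attain $D_\theta(S)$, and put $W=A\setminus U$. Supermodularity gives
$$c_\theta(W|U)\le F_\theta(A\cap U)-F_\theta(A)\le D_\theta(S).$$

In the sparse regime, the left side is the sum of the nonnegative costs of the components of $W$. A component containing exactly one $v\in S$ costs at least $d_{\theta',\theta}(v)$. A component containing $k\ge2$ members of $S$ has at least $r$ users in each of their $k$ disjoint $r$-balls, so it costs at least $2k$. This suffices because $d_{\theta',\theta}\le2$.

In the dense regime,
$$c_\theta(W|U)=\sum_{v\in W}(\theta'-\xi_v-w|U|)+\gamma|W|-w\binom{|W|}2 .$$
By optimality of $U$, the expression $\theta'-\xi_v-w|U|$ is nonnegative outside $U$ and nonpositive inside. Also $\gamma|W|\le D_\theta(S)\le2|S|$, so $w|W|/2\le\gamma$. The claim follows.

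(d) Use $\gamma|C|\le d_{\theta',\theta}(v)\le2$, and apply (c) to $S=\{v\}$. □

**Lemma 3.** *(a) W.h.p., $\log_n(\mathcal Z/\mathcal Z_S)\ge D_1(S)-O(n\Delta_n)$ for all $S$. (b) For fixed $\theta\in(1,2]$, $|U_\theta\setminus\mathrm{Fix}|=o_P(n)$.*

*Proof:* For a permutation $\tau$, let $k_v$ be the length of the cycle of $v$. Put $x_v=1/k_v$ and $y_{uv}=1/\mathrm{lcm}(k_u,k_v)\le\min(x_u,x_v)$.

*Step 1: replacing $\iota_e$ by $w_e\ln n$.* We claim that w.h.p., for all $U$ and $\tau$,
$$\sum_{e\subseteq U}\Big(\frac{\iota_e}{\ln n}-w_e\Big)\ge-O(n\Delta_n),\qquad \sum_ey_e\Big(\frac{\iota_e}{\ln n}-w_e\Big)\le O(n\Delta_n).\tag{5}$$

In the sparse regime, only pairs outside $\mathcal H$ contribute. Since $\mathbb E\exp(-\iota_e\mathbf 1\{e\notin\mathcal H\})\le1+\lambda_n/n$, the first bound follows from Markov's inequality and a union bound over $U$. Positive correlation gives $\ell_E(1,0),\ell_E(0,1)\le1$. Also $\ell_E(0,0)\le1+4\lambda_n/n$. These give the second bound.

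In the dense regime, $I=\mathbb E_Q[\ell\ln\ell-\ell+1]$, and on the range of $\ell_E$,
$$\max(\ell,\sqrt\ell)\ln^2\ell=O(\Lambda)\,(\ell\ln\ell-\ell+1).$$
Take $\rho=(\Lambda\ln n)^{-1/2}$. The inequality $e^z\le1+z+z^2e^{z_+}$ yields $\mathbb Ee^{\pm\rho(\iota_e-I)}\le e^{O(\rho^2\Lambda I)}$. For any fixed family of at most $e^z$ sets $J$ of pairs, Chernoff's bound then gives, with probability at least $1-2e^{-z}$,
$$\Big|\sum_{e\in J}\Big(\frac{\iota_e}{\ln n}-w\Big)\Big|=O((n+z)\Delta_n)\quad\text{for all }J\text{ in the family}.\tag{6}$$
This proves the first bound. For the second, write
$$y_e=\sum_{k\ge1}\frac{\mathbf 1\{y_e\ge1/k\}}{k(k+1)}.$$
The set $\{e:y_e\ge1/k\}$ is determined by the numbers $\min(k_v,k+1)$. Apply (6) with $z=n\ln(k+1)$ and sum over $k$.

*Step 2: a lower bound on $\mathcal Z$.* Let $\Xi=\sum_v(\iota_v/\ln n-2)_+$. Every user with $\xi_v=2$ lies in $U_1$. W.h.p. $\sum_v(-\iota_v)_+\le n$, because $\mathbb Ee^{(-\iota_v)_+}\le2$. Also w.h.p. $R_U\ge3^{-n}$ for all $U$. Lemma 1 at $U_1$ and (5) give
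$$\log_n\mathcal Z\ge n+\Xi+F_1^*-O(n\Delta_n).\tag{7}$$

*Step 3: upper bounds.* The weight $L(\tau)$ is a product of independent factors $L_O$, one for each orbit $O$ of $\tau$ on users or on pairs.

For every $i\in O$ we have $\mathbb E[L_Oe^{-\iota_i}]\le1$. To see this, write the expectation under $Q$. The likelihood ratios form a cycle from which one factor has been removed, and the remaining path integrates to one from an end. Hölder's inequality now gives
$$\mathbb E\Big[L_O\exp\Big(-\sum_{i\in O}\iota_i/|O|\Big)\Big]\le1.$$

The coefficient $1/|O|$ equals $x_i$ or $y_i$, except for the orbit of opposite pairs in an even cycle, where $y_i=1/(2|O|)$. For such an orbit, $\mathbb EL_O$ is the trace of a power of the $2\times2$ stochastic matrix $\sum_xP_E(x|y)P_E(y'|x)$, so $\mathbb EL_O\le2$. By Cauchy–Schwarz, the displayed bound holds with coefficients $y_i$ and right side $\sqrt2$. There are at most $n/2$ such orbits.

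Put $b(\tau)=\sum_vx_v(\iota_v-\ln n)+\sum_ey_e\iota_e$. Since $\sum_vx_v$ is the number of cycles of $\tau$,
$$\mathbb E\sum_\tau L(\tau)e^{-b(\tau)}\le2^{n/4}\sum_\tau n^{\mathrm{cycles}(\tau)}=2^{n/4}\,n(n+1)\cdots(2n-1).$$
Thus w.h.p. $\sum_\tau L(\tau)e^{-b(\tau)}\le(3n)^n$. By (5), every set $\mathcal S$ of permutations then satisfies
$$\log_n\sum_{\tau\in\mathcal S}L(\tau)\le n+\Xi+\max_{\tau\in\mathcal S}\int_0^1F_1(\{v:x_v>z\})\,dz+O(n\Delta_n).\tag{8}$$

If $\tau$ fixes $S$ pointwise, every level set contains $S$, so (7) and (8) prove (a). For $z\in[1/2,1)$, the level set consists of the fixed points of $\tau$. If $\tau$ moves at least $\eta n$ users of $U_\theta$, Lemma 2(b) bounds the integral by $F_1^*-(\theta-1)\eta n/2$. Such permutations have vanishing posterior mass, which proves (b). □

### 4.3 A Bound for Every Attack

Lemma 3 has an error of at least order $n$ nats. We reach a single user by sharing this error among a linear number of scattered users.

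**Lemma 4.** *For fixed $\varepsilon\in(0,1)$, $s(v)\ge d_{1-\varepsilon,1}(v)-O_P(\Delta_n)$.*

*Proof:* The ratio $\mathcal Z_S/\mathcal Z$ is the posterior probability of the true value of $\pi|_S$. Hence $\mathbb E[(\mathcal Z/\mathcal Z_S)\prod_{v\in S}p_v(\pi(v))]\le1$ for each fixed $S$. W.h.p. all these variables are at most $3^n$. By Lemma 3(a), there is a constant $K_0$ such that w.h.p.
$$\sum_{v\in S}s(v)\ge D_1(S)-K_0n\Delta_n\quad\text{for all }S.$$

Let $A=\{v:s(v)<d_{1-\varepsilon,1}(v)-K\Delta_n\}$. By Lemma 2(c), every scattered subset of $A$ has at most $K_0n/K$ members. In the dense regime, this gives $|A|\le K_0n/K$ for large $K$.

In the sparse regime, greedy selection finds a scattered set containing a fraction at least $1/M$ of those $v\in A$ with $|B_{2r}(v)|\le M$. Thus $\Pr(v\in A)\le MK_0/K+O(1/M)+o(1)$. Take $M=\sqrt K$. □

### 4.4 A Matching Attack

The attack treats the posterior sample $\sigma$ as a set of seeds and counts trees attached to them. In the sparse regime, let $d^{(r)}_\theta(v)$ be the minimum of $c_\theta(C|U_\theta)$ over connected $C\ni v$ disjoint from $U_\theta$ with $|C|\le r$. Set it to zero for $v\in U_\theta$.

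**Lemma 5.** *In the sparse regime, fix $\theta\in[1,2]$ and $r\ge1$. If $|U_\theta\setminus\mathrm{Fix}|=o_P(n)$, then $s(v)\le d_\theta^{(r)}(v)+O_P(1/\ln n)$.*

*Proof:* A *pattern* is a rooted tree in which some non-root leaves are declared *anchors*. Let $W$ be the set of its other vertices and $m$ its number of edges. Write $e(K)$ for the number of its edges inside $K$.

A *copy* of the pattern is a pair of injections $\phi,\psi$ into the users of $G',G''$ that send edges to links and satisfy three conditions:

- $\phi$ sends the root to $v$;
- $\psi(x)=\sigma(\phi(x))$ exactly when $x$ is an anchor;
- with $a_x=\xi(X_{\phi x},Y_{\psi x})$, every $K\subseteq W$ has $\sum_{x\in K}a_x+\alpha_ne(K)\le\theta|K|$.

Give this copy the weight $n^{\sum_{x\in W}a_x+\alpha_nm-\theta|W|}$. Let $g(j)$ be $\mathbf 1\{j=\sigma(v)\}$ plus the total weight of copies with $\psi(\mathrm{root})=j$, over all patterns with at most $M$ vertices.

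*The mean total weight is bounded.* By the Nishimori identity, we may compute $\mathbb E\sum_jg(j)$ with $\sigma=\pi=\mathrm{id}$. Fix a pattern and a set $K\subseteq W$. Consider pairs $(\phi,\psi)$ obeying the first two conditions for which $K=\{x\in W:\phi(x)\in\psi(W)\}$. There are $m+1-|W|$ anchors and the root image is fixed, so the number of such pairs is $O(n^{|W|-|K|+m})$.

Suppose that $\phi(e)=\psi(f)$ for edges $e,f$. If either contains an anchor, both contain it. Then $e=f$ and $\phi,\psi$ agree at the other end, which is forbidden. Hence both ends of $e$ lie in $K$, and the number $k$ of these coincidences is at most $e(K)$. All required links are present with probability
$$(\lambda_n/n)^m\,n^{-\alpha_n(m-k)}.$$

By the third condition, the weight is at most
$$n^{\alpha_n(m-k)-\theta(|W|-|K|)}\prod_{x\in W\setminus K}\big(1+\ell_A(X_{\phi x},Y_{\psi x})\big).$$
The users in this product are all distinct, so its mean is at most $2^{|W|}$. It is independent of the links. Multiplying the count, the probability and the weight gives $O(n^{(1-\theta)(|W|-|K|)})=O(1)$. Thus (4) applies for each $M$.

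*The true identity has large weight.* By (1), outside an event of probability $O(1/M)+o(1)$, the ball $B_r(v)$ is a tree with at most $M$ vertices and $U_\theta\cap B_r(v)\subseteq\mathrm{Fix}$. If $v\in\mathrm{Fix}$, then $g(\pi(v))\ge1$.

Otherwise, let $C$ attain $d_\theta^{(r)}(v)$, and let $W$ be the component of $v$ in $C\setminus\mathrm{Fix}$. Its neighbors in $(C\setminus W)\cup U_\theta$ all lie in $\mathrm{Fix}$. Take them as anchors, each joined to its unique neighbor in $W$. The inclusion maps form a copy, since the third condition follows from $c_\theta(K|U_\theta)\ge0$. Its weight is $n^{-c}$, where
$$c=c_\theta(C|U_\theta)-c_\theta(C\setminus W|U_\theta)\le d_\theta^{(r)}(v).$$
Apply (4) and let $M\to\infty$. □

Apply Lemma 5 at $\theta=1+\varepsilon/2$, and combine it with Lemmas 2(d), 3(b) and 4. For all parameters of the sparse regime and every $\varepsilon\in(0,1)$, we obtain
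$$d_{1-\varepsilon}(v)-o_P(1)\le s(v)\le d_{1+\varepsilon}(v)+o_P(1).\tag{9}$$

## 5 Anonymity Analysis: From the Graph Perspective

### 5.1 The Limit Law

Given a law $\nu$ on $[0,\theta]$, take independent $\xi\sim\mu$, $N\sim\mathrm{Poisson}(\lambda)$ and $Z_1,Z_2,\ldots\sim\nu$. Define
$$h=\xi-\theta+\sum_{k=1}^N(\alpha-Z_k)_+,\qquad \Psi_\theta(\nu)=\mathbb Eh_+-\frac\lambda2\,\mathbb E(\alpha-Z_1-Z_2)_+ .$$
Call $\nu$ a *solution* at $\theta$ if $(-h)_+\sim\nu$. A solution at $\theta=1$ is *optimal* if it maximizes $\Psi_1$ among such solutions. Given $\mu$ and $\lambda$, call $\alpha$ *regular* if there is exactly one optimal solution.

For any solution, Poisson size-biasing gives
$$\mathbb E\Big[\mathbf 1\{h\ge0\}\sum_{k\le N}(\alpha-Z_k)_+\Big]=\lambda\,\mathbb E\big[(\alpha-Z_1)\mathbf 1\{Z_1+Z_2\le\alpha\}\big].$$
Symmetrizing in $Z_1,Z_2$, we get
$$\Psi_\theta(\nu)=\mathbb E[(\xi-\theta)\mathbf 1\{h\ge0\}]+\frac{\lambda\alpha}2\Pr(Z_1+Z_2\le\alpha).\tag{10}$$

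Let $\mathbb T$ be the Poisson($\lambda$) Galton–Watson tree with root $o$ and i.i.d. marks $\xi_v\sim\mu$. A decoration of $\mathbb T$ is *unimodular* if every nonnegative isomorphism-invariant transport sends and receives equal expected mass at $o$. Equivalently, the law seen from a directed edge is invariant under reversing that edge [16].

By Kolmogorov extension, a solution $\nu$ at $\theta=1$ gives messages on $\mathbb T$ satisfying
$$Z_{u\to v}=\Big(1-\xi_u-\sum_{x\sim u,\,x\ne v}m_{x\to u}\Big)_+,\qquad m_{x\to u}=(\alpha-Z_{x\to u})_+,$$
such that the messages entering any ball around $o$ are i.i.d. with law $\nu$. This decoration is unimodular, since the two sides of an edge are i.i.d. Define $Z_u$ by the same formula with all neighbors included. For an edge with $a=Z_{u\to v}$ and $b=Z_{v\to u}$, substitution gives
$$Z_u=\min\{a,(a+b-\alpha)_+\},\qquad Z_v=\min\{b,(a+b-\alpha)_+\}.\tag{11}$$

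For a unimodular random set $A$, put
$$\bar e(A)=\tfrac12\mathbb E[\deg_A(o);\,o\in A],\qquad f_\alpha(A)=\mathbb E[\xi_o-1;\,o\in A]+\alpha\,\bar e(A).$$
By (10) and (11), $f_\alpha(\{u:Z_u=0\})=\Psi_1(\nu)$.

The next two lemmas concern only the marked graph $\mathcal H$ and hold for every $\alpha>0$.

**Lemma 6.** *Optimal solutions exist, and their value $\Psi_1$ is the maximum of $f_\alpha$ over unimodular sets. Every subsequence of $n$ has a further subsequence with the following properties.*

*(a) For $\theta\in(0,2)$ outside a countable set, the empirical law of $d_\theta$ converges in probability to a solution $\nu_\theta$ at $\theta$. Moreover, $\mathbb E|U_\theta|/n\to\Pr(h_\theta>0)$, where $h_\theta$ is formed from $\nu_\theta$.*

*(b) As $\theta\to1$ from either side, $\nu_\theta$ converges to an optimal solution.*

*Proof:* The function $d_\theta$ is nondecreasing in $\theta$. By diagonal extraction, we may assume that for $\theta$ outside a countable set, the law of $d_\theta(v)$ converges to a law $\nu_\theta$ that depends continuously on $\theta$ there. We use only such values of $\theta$.

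*Step 1: concentration.* Fix $z\in(0,2]$ and $\theta'<\theta$, and put $J_\theta=\frac1n\sum_v(z-d_\theta(v))_+$. Let $S$ contain each user independently with probability $\eta$, and set
$$\Gamma=\max_U\{F_\theta(U)+z|U\cap S|\}-F_\theta^*=\max_{S'\subseteq S}\{z|S'|-D_\theta(S')\}.$$
Let $S_0$ consist of the members of $S$ within distance $2r$ of another member. Then $\mathbb E|S_0|=O(\eta^2n)$. Lemma 2, with (c) applied to $S'\setminus S_0$, gives
$$\sum_{v\in S}(z-d_\theta(v))_+\le\Gamma\le\sum_{v\in S}(z-d_{\theta'}(v))_++z|S_0|.$$
The Efron–Stein inequality gives $\operatorname{Var}\Gamma=O(n)$. Dividing by $\eta n$, and letting $n\to\infty$ and then $\eta\to0$, yields
$$J_\theta\le\mathbb EJ_{\theta'}+o_P(1),\qquad J_{\theta'}\ge\mathbb EJ_\theta-o_P(1).$$
Deleting one user $o$ changes $\mathbb E\Gamma$ by $O(1)$, so the left sides may also be computed in $\mathcal H-o$. The functions $(z-\cdot)_+$ determine a law. By continuity in $\theta$, the empirical laws of $d_\theta$ in both $\mathcal H$ and $\mathcal H-o$ converge to $\nu_\theta$.

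*Step 2: the equation.* We have $d_\theta(o)=(-h_n)_+$, where
$$h_n=\max_{U\ni o}F_\theta(U)-\max_{U\not\ni o}F_\theta(U)=\xi_o-\theta+\max_S\{\alpha_n|S|-D_\theta^{\mathcal H-o}(S)\},$$
and $S$ ranges over sets of neighbors of $o$. These neighbors are uniformly chosen and w.h.p. scattered in $\mathcal H-o$. By Lemma 2, the last maximum lies between the sums of $(\alpha_n-d_\theta)_+$ and $(\alpha_n-d_{\theta'})_+$ over them, computed in $\mathcal H-o$.

Step 1 and $\theta'\uparrow\theta$ show that $(\xi_o,h_n)$ converges in law to $(\xi,h_\theta)$. Hence $\nu_\theta$ is a solution.

Under the quantile coupling, $h_\theta$ is strictly decreasing in $\theta$. After discarding countably many more values, $\Pr(h_\theta=0)=0$. Since $o\in U_\theta$ exactly when $h_n\ge0$, this proves (a).

*Step 3: an upper bound on $F^*_\theta$.* If both ends of an edge $uv$ lie in $U_\theta$, then $D_\theta(\{u,v\})\le\alpha_n$ in the graph with that edge deleted. Conditionally on the edge, that graph is within $o(1)$ of $G(n,\lambda_n/n)$ in total variation. By Lemma 2(c,d), Step 1 and $\theta'\uparrow\theta$, the conditional probability of this event has limit superior at most $\Pr(Z_1+Z_2\le\alpha)$. Step 2 and (10) now give
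$$\limsup\mathbb EF_\theta^*/n\le\Psi_\theta(\nu_\theta).$$
The monotone limits $\nu_{1-}$ and $\nu_{1+}$ are solutions at $1$. Since $F^*_\theta/n$ is 1-Lipschitz in $\theta$, they satisfy $\limsup\mathbb EF_1^*/n\le\Psi_1(\nu_{1\pm})$.

*Step 4: a lower bound on $F^*_1$.* For a unimodular set $A$, let $x(\mathbb T,o)=\Pr(o\in A\mid\mathbb T,o)$. By edge reversal, both ends of an edge $ou$ lie in $A$ with conditional probability at most $\min\{x(\mathbb T,o),x(\mathbb T,u)\}$. Thus
$$f_\alpha(A)\le\mathbb E\Big[(\xi_o-1)x(\mathbb T,o)+\frac\alpha2\sum_{u\sim o}\min\{x(\mathbb T,o),x(\mathbb T,u)\}\Big].$$
Approximate $x$ in $L^2$ by a $[0,1]$-valued function of a finite marked ball. Replace the marks of $\mathcal H$ by optimally coupled marks of law $\mu$, which changes $\mathbb EF_1^*$ by $o(n)$. Evaluate the approximation at every user, and take its level set at a uniform threshold. Local convergence of $\mathcal H$ to $\mathbb T$ gives $f_\alpha(A)\le\liminf\mathbb EF_1^*/n$.

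Every solution's value is of the form $f_\alpha(A)$. Together with Step 3, this proves (b) and the first assertion. □

**Lemma 7.** *If $\nu,\nu'$ are optimal for $\alpha<\alpha'$, then $\nu'$ is stochastically dominated by $\nu$.*

*Proof:* The two recursions, run with common $\xi$ and $N$, map the compact convex set of couplings of $\nu,\nu'$ continuously into itself. The Schauder–Tychonoff theorem gives a fixed coupling. It defines jointly unimodular message systems $Z,Z'$ on $\mathbb T$. By Lemma 6, $U=\{Z=0\}$ maximizes $f_\alpha$ and $U'=\{Z'=0\}$ maximizes $f_{\alpha'}$.

Call $u\to v$ *active* if $Z_{u\to v}<\alpha$. Let $C(v)$ consist of $v$ and all vertices with an active directed path to $v$. We first show that $C(o)\setminus U'$ is finite almost surely.

Select each vertex independently with probability $\eta$. Let $W$ be the union of $C(v)$ over selected $v$, and put $A=U\cup W$. Give each unselected $u\in W$ a *parent edge*, the first edge of a shortest active path to a selected vertex, breaking ties randomly. Different vertices have different parent edges.

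For $v\in A\setminus U$, we have $1-\xi_v=Z_v+\sum_{u\sim v}m_{u\to v}$, and every $u$ with $m_{u\to v}>0$ lies in $A$. Define the *surplus* of an edge inside $A$ but not inside $U$ as $\alpha$ minus its messages into $A\setminus U$.

The surplus is nonnegative if one end is in $U$. If neither end is, then $a+b>\alpha$ in (11), and the surplus is $\min(a,\alpha)+\min(b,\alpha)-\alpha\ge0$. For the parent edge of $u\notin U$, (11) shows that neither end is in $U$ and that the surplus equals $Z_u$. Mass transport therefore gives
$$f_\alpha(U)-f_\alpha(A)\le\mathbb E[Z_o;\ o\text{ selected}]\le\eta .$$

By optimality and supermodularity,
$$0\ge f_{\alpha'}(A\cup U')-f_{\alpha'}(U')\ge f_{\alpha'}(A)-f_{\alpha'}(A\cap U')\ge-\eta+(\alpha'-\alpha)\big(\bar e(A)-\bar e(A\cap U')\big).$$
Counting parent edges gives $\Pr(o\in W\setminus U')\le\eta+\eta/(\alpha'-\alpha)$. With $N_o=|\{v:o\in C(v)\}|$, this probability equals $\mathbb E[1-(1-\eta)^{N_o};\,o\notin U']$. Divide by $\eta$ and let $\eta\to0$. Fatou's lemma and mass transport yield
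$$\mathbb E|C(o)\setminus U'|=\mathbb E[N_o;\ o\notin U']<\infty.$$

Now suppose $Z'_o>Z_o$. Some neighbor $u$ then has $m'_{u\to o}<m_{u\to o}$. Hence $u\to o$ is active and $Z'_{u\to o}>Z_{u\to o}$. By (11), $Z'_u\ge\min(Z'_{u\to o},Z'_o)>0$. Repeating the argument on the message $u\to o$ produces an infinite path in $C(o)\setminus U'$. Thus $Z'_o\le Z_o$ almost surely. □

**Theorem 2.** *Fix $\mu$ and $\lambda$. All but countably many $\alpha$ are regular. In the sparse regime with regular $\alpha$ and optimal solution $\nu$, the empirical law of $(\log_nt_v)_{v\in[n]}$ converges in probability to $\nu$, and*
$$\mathbb A(G')\to\int z\,d\nu(z)\quad\text{in probability.}$$

*Proof:* For rational $z$, Lemma 7 shows that the sets $\{\nu([0,z]):\nu\text{ optimal for }\alpha\}$ are ordered as $\alpha$ increases. Only countably many of them can contain two points. Taking the union over rational $z$ proves the first claim.

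At a regular $\alpha$, both limits in Lemma 6(b) equal $\nu$, whatever the subsequence. Convergence of the empirical law follows from (9). Uniform integrability and (2) give convergence of $\mathbb A(G')$. □

### 5.2 The Number of Candidates

Theorem 2 gives the exponent of $t_v$. We now remove the remaining factor $n^{o(1)}$.

**Theorem 3.** *Fix $\lambda$ and $\mu$ with $\mu(\{1\})=0$. For Lebesgue-almost every $\alpha$, in the sparse regime,*
$$|\ln t_v-d_1(v)\ln n|=O_P(1).$$
*Moreover, the largest expected fraction of users that an attack can match correctly tends to $\nu(\{0\})$.*

*Proof:* Couple the optimal solutions for all regular $\alpha$ by quantiles. By Lemma 7, $h$ is nondecreasing in $\alpha$, and strictly increasing once the sum in its definition is positive. That sum is positive whenever $h=0$ and $\xi\ne1$. Hence $\Pr(h=0)=0$ for all but countably many regular $\alpha$.

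The mean $\bar z(\alpha)=\int z\,d\nu$ is monotone on the regular values, so a monotone extension of it is differentiable almost everywhere. Fix a regular $\alpha$ with both properties. It suffices to argue along a subsequence given by Lemma 6.

Put $T_\varepsilon=U_{1-\varepsilon}\setminus U_{1+\varepsilon}$. Since $\Pr(h=0)=0$, Lemma 6 gives
$$\lim_{\varepsilon\to0}\limsup_n\mathbb E|T_\varepsilon|/n=0,\qquad \mathbb E|U_1|/n\to\nu(\{0\}).\tag{12}$$
With Lemma 3(b), this implies $|U_1\setminus\mathrm{Fix}|=o_P(n)$. The attack $\sigma$ therefore matches an expected fraction at least $\nu(\{0\})-o(1)$. By Theorem 2 and (3) with $t=1$ and $K=n^\varepsilon$, no attack does asymptotically better.

Next we compare a change in $\theta$ with a change in $\alpha$. Let tildes denote quantities at $\theta=1$ with link weight $\alpha_n+\varepsilon$. For $v\notin\tilde U$, let $A\ni v$ attain $d_{1-\varepsilon}(v)$, and let $C$ be the component of $v$ in $A\setminus\tilde U$. The set $C$ spans at least $|C|-1$ edges, and its neighbors in $A\setminus C$ lie in $\tilde U$. Hence
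$$\tilde d(v)\le c_{1-\varepsilon}(C|\tilde U)+\varepsilon\le c_{1-\varepsilon}(C|A\setminus C)+\varepsilon\le d_{1-\varepsilon}(v)+\varepsilon.$$
The resulting bound is trivial for $v\in\tilde U$.

Let $C_\varepsilon$ attain $d_{1-\varepsilon,1}(v)$. By Lemmas 2(d) and 6, for all small $\varepsilon$ with $\alpha+\varepsilon$ regular,
$$\limsup_n\mathbb E|C_\varepsilon|\le\frac{\bar z(\alpha)-\bar z(\alpha+\varepsilon)+\varepsilon}{\varepsilon}\le K,$$
where $K$ does not depend on $\varepsilon$.

Fix any integer $r\ge1$. By (1) and (12), choose such an $\varepsilon$ so that $B_r(v)$ meets $T_\varepsilon$ with probability at most $1/r+o(1)$. If it does not meet $T_\varepsilon$ and $|C_\varepsilon|\le r$, then
$$d_{1-\varepsilon,1}(v)=c_1(C_\varepsilon|U_1)\ge d_1^{(r)}(v)\ge d_1(v)\ge d_{1-\varepsilon,1}(v).$$
All these quantities thus agree with probability at least $1-(K+1)/r-o(1)$. Apply Lemma 4, and Lemma 5 with $\theta=1$. Letting $r\to\infty$ completes the proof. □

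### 5.3 Extension: Dense Graphs

**Theorem 4.** *Fix $\mu$. For all but countably many $\beta>0$, the function*
$$\Phi(u)=\mathbb E(\xi-1+\beta u)_+-\beta u^2/2$$
*has a unique maximizer $u^*$ on $[0,1]$. In the dense regime with such a $\beta$, we have $s(v)=(1-\xi_v-\beta u^*)_++o_P(1)$, and $\mathbb A(G')\to\mathbb E(1-\xi-\beta u^*)_+$ in probability.*

*Proof:* Let $q$ be the decreasing quantile function of $\mu$. Then
$$\Phi(u)=\max_{x\in[0,1]}\Big\{\int_0^x(q-1)+\beta ux-\beta u^2/2\Big\},$$
and joint maximizers have $x=u$. Thus $\max\Phi$ is convex in $\beta$, with subgradient $u^2/2$ at each maximizer $u$. This proves the first claim.

The same identity for the empirical marks, with the law of large numbers, shows that $\Phi(|U_\theta|/n)\ge\max\Phi-2|\theta-1|-o_P(1)$. Hence $w|U_\theta|\to\beta u^*$ in probability as $n\to\infty$ and then $\theta\to1$. Lemma 4 now gives the lower bound on $s(v)$.

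For the upper bound, fix $\theta\in(1,2]$ and $\eta\in(0,1)$. Let $\hat U$ be the core at $\theta$ computed from the marks $\xi(X_u,Y_{\sigma u})$. By the Nishimori identity and Lemma 3(b), $|\hat U|$ has the law of $|U_\theta|$ and $m=|\hat U\setminus\mathrm{Fix}|=o_P(n)$. Put $\ell_\eta=(1-\eta)\ell_E+\eta$ and $g(\sigma(v))=1$. For other $j$, put
$$g(j)=\frac{1+\ell_A(X_v,Y_j)}n\prod_{u\in\hat U\setminus\{v,\sigma^{-1}j\}}\ell_\eta(X_{vu},Y_{j\,\sigma u}).$$
When $\sigma$ is replaced by $\pi$, the set $\hat U$ depends only on attributes, and the link factors are independent with mean one. Hence $\mathbb E\sum_jg(j)\le3$.

For $v\notin\mathrm{Fix}$, let $\chi_v$ be the base-$n$ logarithm of the product at $j=v$. We bound $\sum_{v\in A}\chi_v$ uniformly over sets $A$ disjoint from $\mathrm{Fix}$.

By concavity, $\ln\ell_\eta\ge(1-\eta)\ln\ell_E$. So (6), applied to all complete bipartite sets of pairs, shows that the terms with $u\in\mathrm{Fix}$ contribute at least $(1-\eta)w|\hat U||A|-o_P(n)$.

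For the other terms, fix $A$ and a possible restriction of $\sigma$ to $\hat U\setminus\mathrm{Fix}$. For each $m$ there are at most $4^nn^m$ choices. Each term has arguments of law $Q$ and shares a pair of users with at most six other terms. The terms therefore split into seven classes of independent terms. Also,
$$\mathbb E_Q[1/\ell_\eta]=1+\mathbb E_Q[(\ell_\eta-1)^2/\ell_\eta]\le1+O_\eta(I).$$
By Hölder's inequality, their sum $\Sigma$, in nats, satisfies $\mathbb Ee^{-\Sigma/7}\le e^{O_\eta(Imn)}$. A union bound gives $\Sigma\ge-O_\eta(m\ln n+n)$ w.h.p. for all choices. These terms thus contribute at least $-o_P(n)$.

Taking $A=\{v\notin\mathrm{Fix}:\chi_v<(1-\eta)w|\hat U|-\eta\}$ shows that $|A|=o_P(n)$. By (4),
$$s(v)\le\big(1-\xi_v-(1-\eta)w|\hat U|+\eta\big)_++o_P(1).$$
Let $\eta\to0$ and $\theta\downarrow1$. The last claim follows from (2) and uniform integrability. □

### 5.4 Evaluation

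Take $\alpha=1/2$. Suppose that a fraction $\kappa$ of users have identifying attributes ($\xi=2$), and that the rest have $\xi=0$. Let
$$G(u)=\kappa+(1-\kappa)\Pr(\mathrm{Poisson}(\lambda u)\ge2).$$
For any solution, $u=\Pr(Z=0)$ and $y=\Pr(Z<1/2)$ satisfy $u\le y$, $u\ge G(u)$ and $y\le G(y)$. If $(1-\kappa)\lambda<e$, then $G'<1$, so $u=y$ is the unique fixed point of $G$. The solution is unique, and Theorem 2 gives
$$\mathbb A(G')\to(1-\kappa)e^{-\lambda u}(1+\lambda u/2).$$

For $\kappa=0.2$ and $\lambda=3$, the users split as follows.

| Effective number of candidates | Fraction of users |
|---|---|
| $n^{o(1)}$ | 0.690 |
| $n^{1/2+o(1)}$ | 0.209 |
| $n^{1+o(1)}$ | 0.101 |

The anonymity is about $0.205$. An attribute-only analysis would report $0.8$. Treating every user outside the first row as fully anonymous would give $0.310$.

## 6 Conclusion and Future Work

For i.i.d. users and correlated Erdős–Rényi links, we determined the limiting anonymity of SAG data against the optimal adversary, outside countable sets of parameters. Under the hypotheses of Theorem 3, we also determined a typical user's effective number of candidates up to a bounded factor.

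Three questions remain. First, at a non-regular $\alpha$, the bounds (9) hold but need not meet. Second, our attacks sample from the posterior, and we do not claim that this can be done efficiently. Third, real networks have heavy-tailed degrees and links that depend on attributes, which our model does not cover.
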